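\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Hsf}{\mathsf{H}}
\newcommand{\Lsf}{\mathsf{L}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Km}{\mathsf{K}_{\mathrm{mbs}}}
\newcommand{\Ks}{\mathsf{K}_{\mathrm{sbs}}}
\newcommand{\Rm}{\mathsf{R}_{\mathrm{mbs}}}
\newcommand{\Rs}{\mathsf{R}_{\mathrm{sbs}}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}

\begin{document}

\title{A Short Proof of the Converse and Order Optimality Results for
Topology-aware Fog-RAN Caching with Downlink and Sidelink Communications}
\author{Claude}
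\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching, introduced by Maddah-Ali and Niesen, trades storage for broadcast
load. Wan, Tuninetti, Ji and Caire studied this tradeoff in a Fog Radio Access
Network (Fog-RAN), where a Macro-cell Base Station (MBS) broadcasts to cache-less
users and to $\Hsf$ Small-cell Base Stations (SBSs) that have equal caches and
share a sidelink. For noiseless links, worst-case demands and a topology known at
placement time, they gave a converse bound and a scheme. They showed a gap of at
most $22$ when all SBSs serve equally many users, and in general a gap bound that
can be as large as $2\Hsf$. We give a short, self-contained proof of their
converse, their achievable regions and their optimality results in this setting.
The converse is the chain rule applied to the cyclic shifts of one demand vector.
The sidelink message is the downlink XOR with its zero padding moved. The separate
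gap analyses are replaced by a comparison of both bounds with a single number.
This comparison also yields a stronger result: for any numbers of users per SBS,
the scheme is optimal within a factor of $4$ on the downlink and, simultaneously,
a factor of $8$ on the sidelink.
\end{abstract}

\section{Introduction}

A cache filled before the demands are known can reduce the traffic needed to serve
them. Maddah-Ali and Niesen (MAN)~\cite{MAN} showed that, on a shared link,
overlapping cache contents allow one XOR to serve many users, and that the
resulting load is within a constant factor of a cut-set bound. Ji, Caire and
Molisch~\cite{JCM} obtained a similar gain in Device-to-Device (D2D) networks,
where the caches themselves transmit.

The Fog-RAN model of Wan, Tuninetti, Ji and Caire~\cite{WTJC} contains both kinds
of transmission. The main result of~\cite{WTJC} is an approximate characterization
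of the tradeoff between the cache size and the two loads. It consists of a converse
bound, an achievable region, and a comparison of the two. This paper proves all
three parts by a shorter route.

\subsection{Brief Description of the Fog-RAN Model}

An MBS holds $\Nsf$ files. Its downlink reaches $\Km$ users without caches and
$\Hsf$ SBSs, each of which can store $\Msf$ files. SBS $h$ serves $\Lsf_h$ further
users at no cost, and $\Lsf_h$ is called its \emph{occupancy number}. After the
downlink transmission, the SBSs may broadcast to each other on a sidelink. The
downlink load and the total sidelink load are measured separately, for the worst
demand. The system is \emph{topology-aware}: the placement may depend on $\Km$ and
on the occupancy numbers.

\subsection{Related Works}

\paragraph{The Fog-RAN Bounds}
The converse of~\cite[Theorem~1]{WTJC} is proved there by treating two ranges of
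library size, applying Han's inequality to all demand sets of a given size, and
averaging again over permuted demands. The scheme of~\cite[Theorem~3]{WTJC} uses
inter-file coded placement and, on the sidelink, an algorithm that regroups users.
For $\Hsf\ge2$ and $\Msf<\Nsf-\Km$, three separate analyses give the following
gaps~\cite[Theorems~6--8]{WTJC}:
\begin{itemize}
\item $\Hsf/(\Hsf-1)$, on the sidelink only, if $\Nsf-\Km\le\max_h\Lsf_h$;
\item $2g$ otherwise, where $g=\min\{\Hsf,(\Nsf-\Km)/\Msf\}$;
\item $22$ in the latter case, if the occupancy numbers are all equal.
\end{itemize}
The last of these relies on the converse and the factor-$11$ analysis of Sengupta
and Tandon~\cite{ST}.

\paragraph{Systems with Shared Caches or with Multiple Requests}
The downlink delivery for shared caches and its load are due to Parrinello,
\"Unsal and Elia~\cite{PUE}, whose converse assumes uncoded placement. For
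arbitrary placement and equally many requests per cache, constant gaps are given
in~\cite{JTLC,GR,ST}. With one request per cache and no sidelink, stronger
converses give the factors $4$~\cite{GR} and $2.00884$~\cite{YMA}. We do not
improve on these.

\paragraph{Proof Techniques}
The chain rule step in our converse is the usual way to prove the inequalities of
Han and Shearer. Wang, Lim and Gastpar~\cite{WLG} used it for a cut-set bound with
random demands. Cyclic windows of files appear in the converse of Hachem,
Karamchandani and Diggavi~\cite{HKD}, and counting only the D2D messages that enter
a cut goes back to~\cite{ST}. Taking a cut whose caches hold a constant fraction of
the library is standard since~\cite{MAN}. Giving unequal transmission lengths to
the members of a multicast group is also a known device~\cite{IZY,WW}. We claim
none of these ideas, nor the placement and the SBS grouping of~\cite{WTJC}.

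\subsection{Contributions}

All results concern the topology-aware model of Section~\ref{sec:model}.

\paragraph{Converse}
The nontrivial bounds of~\cite[Theorem~1]{WTJC} all follow from one inequality,
proved with $\Nsf-\Km$ demand vectors and no distinction of regimes.

\paragraph{Achievability}
We obtain the region of~\cite[Theorem~3]{WTJC} from one XOR per multicast group and
memory-sharing. No regrouping algorithm or random coding is needed.

\paragraph{Optimality}
The main simplification is here. We place both bounds between two regions defined
by one number, which depends on the users of the $g$ most loaded SBSs. This
recovers the three gaps above without the results of~\cite{ST}. It also replaces
$2g$ and $22$ by $\min\{2g,8\}$ for all occupancy numbers. We know of no earlier
constant gap for this model with unequal occupancy numbers.

The results of~\cite[Theorems~9--11]{WTJC} on asymmetric subpacketization follow in
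a few lines. The schemes of~\cite{WTJC} for random topologies are not considered.
The only outside tools we use are basic properties of entropy, Fano's inequality
and the Vandermonde determinant.

\subsection{Paper Organization}

Section~\ref{sec:model} gives the model and Section~\ref{sec:converse} the
converse. Section~\ref{sec:sym} states the achievable region and the optimality
results, and describes the scheme. Section~\ref{sec:asym} treats asymmetric
subpacketization, and Section~\ref{sec:concl} concludes. The converse is proved in
Appendix~\ref{app:converse} and the gaps in Appendix~\ref{app:gap}.

\subsection{Notation Convention}

We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $[z]^+=\max\{z,0\}$, and we set
$\binom{a}{b}=0$ for $a<b$. A set used as a subscript on $F$ or $Z$ denotes a
tuple, as in $Z_{\Sc}=(Z_h:h\in\Sc)$, while $\Lsf_{\Sc}=\sum_{h\in\Sc}\Lsf_h$.
Entropy is $H(\cdot)$, and the sans-serif $\Hsf$ is the number of SBSs. Theorem
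numbers for~\cite{WTJC} refer to its arXiv version.

\section{System Model of a Topology-aware Fog-RAN System}
\label{sec:model}

The files $F_1,\dots,F_{\Nsf}$ are independent, and each consists of $\Bsf$ uniform
bits. There are $\Km\ge0$ \emph{direct} users. The occupancy numbers are ordered as
$\Lsf_1\ge\dots\ge\Lsf_{\Hsf}\ge1$, and $\Ks=\Lsf_{[\Hsf]}$.

\emph{Placement Phase.}
SBS $h$ stores a function $Z_h$ of the files, with $H(Z_h)\le\Msf\Bsf$.

\emph{Delivery Phase.}
Every user requests one file, and the demand vector is announced to all nodes. The
MBS broadcasts a function $X_0$ of the files. Each SBS $h$ then broadcasts a
function $X_h$ of $(Z_h,X_0)$. These functions may depend on the demand. A direct
user decodes its file from $X_0$, and SBS $h$ decodes the files of its users from
$(Z_h,X_0,X_1,\dots,X_{\Hsf})$. All links are noiseless.

\emph{Objective.}
The pair $(\Rm,\Rs)$ is achievable if there are codes with $\Bsf\to\infty$ such
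that, for every demand, the error probability vanishes and
\[
H(X_0)\le\Bsf\Rm,\qquad \sum_{h\in[\Hsf]}H(X_h)\le\Bsf\Rs .
\]
As in~\cite{WTJC}, the achievable region is understood up to convex closure. Convex
combinations of memory-load triples are realized by splitting the files
(\emph{memory-sharing}), and $\Bsf$ is taken to be divisible as needed.

When $\Nsf>\Km$ we use the variables
\begin{equation}
n=\Nsf-\Km,\quad \mu=\frac{\Msf}{n},\quad \ell=\min\{\Ks,n\},\quad
x=\Rm-\Km,\quad y=\Rs .
\label{eq:vars}
\end{equation}
Thus $x$ is the downlink load in excess of what the direct users alone require.

\section{Topology-aware Fog-RAN Systems: Converse Bound}
\label{sec:converse}

\subsection{Main Results and Discussion}

\begin{thm}[Converse bound; {\cite[Theorem~1]{WTJC}}]
\label{thm:converse}
Every achievable pair satisfies $\Rm\ge\min\{\Nsf,\Km\}$ and $\Rs\ge0$. If
$\Nsf>\Km$, then also, for all $s\in[\Hsf]$,
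\begin{subequations}
\begin{align}
x+y&\ge\min\{\Lsf_{[s]},n\}\,[1-s\mu]^+,\label{eq:sum}\\
x+\Big(1-\frac{s}{\Hsf}\Big)y&\ge\frac{s}{\Hsf}\,\Ks\,[1-s\mu]^+
\qquad\text{if }\Ks\le n,\label{eq:weighted}\\
x&\ge\theta:=\ell\,[1-\Hsf\mu]^+ .\label{eq:down}
\end{align}
\end{subequations}
\end{thm}

The proof is in Appendix~\ref{app:converse}. Once the files of the direct users are
known, $s$ caches hold on average at most a fraction $s\mu$ of each remaining file.
The rest of every file requested at these SBSs has to come from outside. The three
bounds apply this observation to the $s$ most loaded SBSs, to a random set of $s$
SBSs, and to all SBSs, respectively.

If $\Nsf\le\Km$, broadcasting the library meets the bound, so $(\Nsf,0)$ is the
only corner point~\cite[Theorem~2]{WTJC}. \emph{In the remaining sections,
$\Nsf>\Km$.} We write $\Rout$ for the set of pairs $(x,y)$ allowed by
Theorem~\ref{thm:converse}.

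\section{Topology-aware Fog-RAN Systems: Achievable Scheme with Symmetric File
Subpacketization}
\label{sec:sym}

\subsection{Main Results and Discussion}
\label{sub:main}

Let $\Lsf'_h=\min\{\Lsf_h,n\}$. For a set $\Sc$ of $t+1$ SBSs, let
$a_1\ge\dots\ge a_{t+1}$ be the numbers $\Lsf'_h$, $h\in\Sc$. Define
\begin{align}
D_t&=\frac{1}{\binom{\Hsf}{t}}\sum_{|\Sc|=t+1}a_1
    =\frac{1}{\binom{\Hsf}{t}}\sum_{h\in[\Hsf]}\Lsf'_h\binom{\Hsf-h}{t},
    &&t\in[0:\Hsf-1],\label{eq:D}\\
E_t&=\frac{1}{\binom{\Hsf}{t}}\sum_{|\Sc|=t+1}
     \Big(a_1+\frac1t\,[a_t+a_{t+1}-a_1]^+\Big),
    &&t\in[\Hsf-1].\label{eq:E}
\end{align}
The two forms of $D_t$ agree because $\binom{\Hsf-h}{t}$ of the sets $\Sc$ have
smallest element $h$. Since $a_t+a_{t+1}-a_1\le a_1$,
\begin{equation}
E_t\le(1+1/t)\,D_t .
\label{eq:ED}
\end{equation}

\begin{thm}[Achievable region; {\cite[Theorem~3]{WTJC}}]
\label{thm:ach}
For $\Nsf>\Km$, the triple $(\mu,x,y)=(1,0,0)$, the triples
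\begin{align}
&\Big(\frac{t}{\Hsf},\ \min\Big\{\ell\,\frac{\Hsf-t}{\Hsf},\,D_t\Big\},\ 0\Big),
 &&t\in[0:\Hsf-1],\label{eq:class1}\\
&\Big(\frac{t}{\Hsf},\ 0,\ \min\Big\{\ell\,\frac{\Hsf-t}{\Hsf-1},\,E_t\Big\}\Big),
 &&t\in[\Hsf-1],\label{eq:class2}
\end{align}
and all their convex combinations are achievable.
\end{thm}

The proof is in Sections~\ref{sub:place}--\ref{sub:side}. For the given $\mu$, let
$\Rin$ be the set of pairs $(x,y)$ such that $(\mu,x,y)$ is coordinatewise at least
one of these convex combinations.

\begin{thm}[Exact and order optimality]
\label{thm:gap}
Let $\Nsf>\Km$ and $(x,y)\in\Rout$.
\begin{enumerate}
\item If $\Hsf=1$ or $\mu\ge1$, then $(x,y)\in\Rin$.
\item If $\Hsf\ge2$, $\mu<1$ and $n\le\Lsf_1$, then
$\big(x,\frac{\Hsf}{\Hsf-1}y\big)\in\Rin$.
\item If $\Hsf\ge2$ and $\mu<1$, then $(\gamma x,2\gamma y)\in\Rin$, where
\[
\gamma=\min\{g,4\},\qquad g=\min\{\Hsf,1/\mu\}\qquad(g=\Hsf\text{ if }\mu=0).
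\]
\end{enumerate}
\end{thm}

Part~1 is~\cite[Theorems~4 and~5]{WTJC}, and part~2 is~\cite[Theorem~6]{WTJC}.
Since $\Km+\gamma x\le\gamma(\Km+x)$, part~3 says that the scheme achieves
$(\gamma\Rm,2\gamma\Rs)$ whenever $(\Rm,\Rs)$ satisfies the converse. As
$2\gamma=\min\{2g,8\}$, this implies both~\cite[Theorem~7]{WTJC}
and~\cite[Theorem~8]{WTJC}.

The proof, in Appendix~\ref{app:gap}, uses two definitions. The first counts the
users of the $u$ most loaded SBSs, for real $u\in[0,\Hsf]$:
\begin{equation}
\Lambda(u)=\max\Big\{\sum_h v_h\Lsf_h:\ v\in[0,1]^{\Hsf},\ \sum_h v_h\le u\Big\},
\qquad \lambda(u)=\min\{\Lambda(u),n\}.
\label{eq:Lambda}
\end{equation}
The second is a family of regions: with $\theta$ as in~\eqref{eq:down} and
$\rho\ge1$,
\begin{equation}
\Tc(U,\rho)=\{(x,y):\ x\ge\theta,\ y\ge0,\ x+y/\rho\ge U\}.
\label{eq:T}
\end{equation}
For $\Hsf\ge2$ and $\mu<1$ we show that
\begin{equation}
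\Tc(U^*,2)\subseteq\Rin,\qquad \Rout\subseteq\Tc(U^*/\gamma,1),
\qquad\text{where } U^*=(1-\mu)\,\lambda(g).
\label{eq:sandwich}
\end{equation}
So, up to a constant, the least value of $x+y$ is the cost of sending the uncached
part of the files requested at the $g$ most loaded SBSs.

\begin{rem}[On the constant $4$]
The downlink factor cannot be lowered by comparing these two bounds. Let all
$\Lsf_h=1$, $n\ge\Hsf$ and $\mu=t/\Hsf$ with $t\in[\Hsf-1]$. Then
$(\frac1{4\mu},0)\in\Rout$, because $s(1-s\mu)\le\frac1{4\mu}$. The sequence
$D_t=\frac{\Hsf-t}{t+1}$ is convex and decreasing, so $D_t$ is the least $x$ with
$(x,0)\in\Rin$. The ratio $\frac{4t}{t+1}(1-\frac t\Hsf)$ tends to $4$ as
$t\to\infty$ and $t/\Hsf\to0$. We do not claim that the sidelink factor $8$ is
tight.
\end{rem}

\subsection{Inter-file Coded Cache Placement and First Delivery Step}
\label{sub:place}

\emph{Placement Phase.}
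Fix $t\in[0:\Hsf]$. Split each file $F_i$ into equal subfiles $F_{i,\Wc}$, indexed
by the $t$-subsets $\Wc$ of $[\Hsf]$. View the subfiles as vectors over a field of
characteristic two that contains distinct nonzero elements
$\alpha_1,\dots,\alpha_{\Nsf}$. For every $\Wc\ni h$, SBS $h$ stores the $n$ sums
\[
\sum_{i\in[\Nsf]}\alpha_i^{\,j}F_{i,\Wc},\qquad j\in[n].
\]
This takes $n\binom{\Hsf-1}{t-1}/\binom{\Hsf}{t}=nt/\Hsf$ files of memory (none if
$t=0$), so $\mu=t/\Hsf$.

\emph{Delivery Phase.}
The MBS first broadcasts exactly $\Km$ whole files, among them all files requested
by direct users. Each SBS subtracts these from its stored sums and solves an
$n\times n$ Vandermonde system. SBS $h$ then knows $F_{i,\Wc}$ for all $i$ and all
$\Wc\ni h$.

Call a file \emph{pending} if it is requested and has not been broadcast. At most
$\ell$ files are pending, and at most $\Lsf'_h$ of them are requested at SBS $h$.
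For $t=0$, the MBS can send the pending files. For $t=1$, each SBS can broadcast
its subfile of every pending file. For $t=\Hsf$, nothing more is needed. These
three choices achieve
\begin{equation}
(\mu,x,y)=(0,\ell,0),\qquad(1/\Hsf,0,\ell),\qquad(1,0,0).
\label{eq:three}
\end{equation}
Memory-sharing between the first and third triples gives the first term of the
minimum in~\eqref{eq:class1}. The second and third triples give the first term
in~\eqref{eq:class2}. It remains to achieve $D_t$ and $E_t$.

\subsection{Second Delivery Step without Sidelink Communication}

Measure lengths in subfiles. For $|\Sc|=t+1$ and $h\in\Sc$, let $V_{\Sc,h}$ be the
concatenation of the subfiles $F_{i,\Sc\setminus\{h\}}$ over the pending files $i$
requested at SBS $h$, padded with zeros to length $\Lsf'_h$. Every other member of
$\Sc$ knows this string. SBS $h$ can serve its users once it has $V_{\Sc,h}$ for
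all $\Sc\ni h$.

For each $\Sc$, the MBS pads the $t+1$ strings to length $a_1$ and broadcasts their
XOR. Each member cancels the $t$ strings it knows and obtains its own. Summing over
$\Sc$ gives $(x,y)=(D_t,0)$.

\subsection{Second Delivery Step with Sidelink Communication}
\label{sub:side}

An SBS can compute the XOR at any position where its own string contributes only
padding. We arrange the padding so that every position has such a sender.

Let $t\ge1$, fix $\Sc$, and put
\[
c=\max\Big\{a_1,\ \frac1t\sum_{h\in\Sc}\Lsf'_h\Big\}.
\]
The numbers $c-\Lsf'_h$, $h\in\Sc$, are nonnegative, and their sum is at least
$(t+1)c-tc=c$. A block of length $c$ can therefore be partitioned into intervals
$I_h$, $h\in\Sc$, with $|I_h|\le c-\Lsf'_h$.

For each $h$, form a block of length $c$ by writing $V_{\Sc,h}$ in positions
outside $I_h$ and filling the rest with zeros. On $I_h$, the XOR of the $t+1$
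blocks does not involve $V_{\Sc,h}$, so SBS $h$ can compute that part and broadcast
it. All members of $\Sc$ then have the whole XOR, and they decode as before.

The cost is $c$. Since $\sum_{h\in\Sc}\Lsf'_h\le(t-1)a_1+a_t+a_{t+1}$, we have
$c\le a_1+\frac1t[a_t+a_{t+1}-a_1]^+$. Summing over $\Sc$ gives $x=0$ and
$y\le E_t$, which completes the proof of Theorem~\ref{thm:ach}.

\begin{example}
\rm
In~\cite[Example~1]{WTJC}, $t=2$ and the strings are $(A_1,A_2)$ for SBS~1, $A_3$
for SBS~2 and $A_4$ for SBS~3. Here $c=2$, and the blocks are $(A_1,A_2)$,
$(0,A_3)$ and $(A_4,0)$. SBS~2 sends $A_1\oplus A_4$ and SBS~3 sends
$A_2\oplus A_3$. In other cases $c$ can be smaller than the summand
in~\eqref{eq:E}: for lengths $(4,3,3,2)$ it is $4$ rather than $13/3$.
\hfill$\square$
\end{example}

\section{Topology-aware Fog-RAN Systems: Caching Scheme with Asymmetric File
Subpacketization}
\label{sec:asym}

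\subsection{Main Results and Discussion}

The next statement contains~\cite[Theorems~9--11]{WTJC}, apart from the cases
$\Nsf=\Km$, $\Hsf=1$ and $\mu\ge1$, which were settled exactly above.

\begin{thm}[Grouping the SBSs]
\label{thm:asym}
Let $\Nsf>\Km$, and partition the SBSs into $G$ groups with total occupancy numbers
$q_1\ge\dots\ge q_G$.
\begin{enumerate}
\item Theorem~\ref{thm:ach} remains valid with $(\Hsf,\Lsf_1,\dots,\Lsf_{\Hsf})$
replaced by $(G,q_1,\dots,q_G)$.
\item Suppose that $G\ge2$, $q_1=\Lsf_1$ and $1-1/G\le\mu<1$. Then
$\big((1-\mu)\Lsf'_1,0\big)$ is achievable and minimizes $x+y$. Moreover,
$\big(x,\frac{G}{G-1}y\big)$ is achievable for every $(x,y)\in\Rout$.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:asym}}

Give all SBSs of a group the same cache content, and let one of them transmit for
the group. They all hear the same messages, so the group acts as a single SBS. This
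proves part~1.

For part~2, take $t=G-1$ in the merged system. Then $D_t=\Lsf'_1/G$, and
$E_t\le\frac{G}{G-1}D_t$ by~\eqref{eq:ED}. Put $U=(1-\mu)\Lsf'_1$. Memory-sharing
with $(1,0,0)$ achieves $(U,0)$ and $(0,\frac{G}{G-1}U)$, and hence every
nonnegative pair with $x+\frac{G-1}{G}y\ge U$. On $\Rout$ we have $x+y\ge U$,
by~\eqref{eq:sum} with $s=1$. Both claims follow.

\section{Conclusions}
\label{sec:concl}

For the topology-aware Fog-RAN of~\cite{WTJC}, the converse reduces to one averaged
cut inequality and the coded delivery to one XOR per multicast group. Comparing
both with $(1-\mu)\lambda(g)$ recovers the known gaps, and gives the factors $4$ on
the downlink and $8$ on the sidelink for all occupancy numbers. A smaller downlink
factor would require a stronger converse or a better scheme than those of
Theorems~\ref{thm:converse} and~\ref{thm:ach}.

\appendices

\section{Proof of Theorem~\ref{thm:converse}}
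\label{app:converse}

The direct users can request $\min\{\Nsf,\Km\}$ distinct files, all decodable from
$X_0$. Fano's inequality gives $\Rm\ge\min\{\Nsf,\Km\}$, and $\Rs\ge0$ is clear.
Now let $n>0$ and fix a code.

\emph{The demands.}
The direct users request the files $n+1,\dots,\Nsf$, denoted together by
$F_{\mathrm{mbs}}$. Number the other users $1,\dots,\Ks$, beginning with those of
SBS~1, then those of SBS~2, and so on. In demand $u\in[n]$, user $k$ requests the
file in $[n]$ congruent to $k+u$ modulo $n$. Let $r_h$ be the average of
$H(X_h)/\Bsf$ over these $n$ demands, so that $\sum_{h\in[\Hsf]} r_h\le y$.

Fix $\Sc\subseteq[\Hsf]$, and let $\Dc_u$ be the set of files requested at the SBSs
of $\Sc$ in demand $u$. These sets are the cyclic shifts of one set. Hence they
have a common size $m_{\Sc}$, and each $i\in[n]$ lies in $\Dc_u$ for exactly
$m_{\Sc}$ values of $u$. Note that $m_{[s]}=\min\{\Lsf_{[s]},n\}$, and that
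$m_{\Sc}=\Lsf_{\Sc}$ for every $\Sc$ if $\Ks\le n$.

\emph{The cut.}
For $i\in[n]$ let $b_i=H(F_i\mid F_{[i-1]},F_{\mathrm{mbs}},Z_{\Sc})$. These
numbers do not depend on the demand, and
\begin{equation}
\sum_{i\in[n]}b_i=H(F_{[n]}\mid F_{\mathrm{mbs}},Z_{\Sc})\ge(n-|\Sc|\Msf)\,\Bsf .
\label{eq:b}
\end{equation}
In demand $u$, let $Y$ consist of $X_0$ and the messages $X_h$, $h\notin\Sc$. The
pair $(Y,Z_{\Sc})$ determines all messages. So $F_{\mathrm{mbs}}$ can be decoded
from $Y$, and $F_{\Dc_u}$ from $(Y,Z_{\Sc})$. Therefore
\begin{align*}
H(Y)&\ge I(Y;F_{\mathrm{mbs}})+I(Y;F_{\Dc_u}\mid F_{\mathrm{mbs}},Z_{\Sc})\\
&\ge\Km\Bsf+H(F_{\Dc_u}\mid F_{\mathrm{mbs}},Z_{\Sc})-o(\Bsf)\\
&\ge\Km\Bsf+\sum_{i\in\Dc_u}b_i-o(\Bsf).
\end{align*}
The first line uses $H(Y)=I(Y;F_{\mathrm{mbs}})+H(Y\mid F_{\mathrm{mbs}})$, and the
second is Fano's inequality. The third is the chain rule, with each $F_i$
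conditioned on all of $F_{[i-1]}$. Averaging over $u$ and using~\eqref{eq:b},
\begin{equation}
x+\sum_{h\notin\Sc}r_h\ \ge\ m_{\Sc}\,(1-|\Sc|\mu)-o(1).
\label{eq:cut}
\end{equation}

\emph{The three bounds.}
The choice $\Sc=[s]$ gives~\eqref{eq:sum}, and $\Sc=[\Hsf]$ gives~\eqref{eq:down}.
If $\Ks\le n$, average~\eqref{eq:cut} over all $\Sc$ of size $s$. Each SBS lies in
a fraction $s/\Hsf$ of these sets, which gives~\eqref{eq:weighted}. In each case we
bound $\sum_h r_h$ by $y$ and let $\Bsf\to\infty$. The positive parts may be
inserted because $x,y\ge0$. The resulting region is closed and convex, so the
bounds also hold for the convex closure.

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

If $\mu\ge1$, then $(0,0)\in\Rin$. If $\Hsf=1$ and $\mu<1$, the first and third
triples of~\eqref{eq:three} give $(\ell(1-\mu),0)=(\theta,0)\in\Rin$, which
meets~\eqref{eq:down}. This proves part~1. From now on $\Hsf\ge2$ and $\mu<1$, so
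$g>1$.

The region $\Tc(U,\rho)$ shrinks as $U$ or $\rho$ grows. For $U\ge\theta$, it
consists of the pairs that dominate a point of the segment with endpoints
\begin{equation}
(U,0)\qquad\text{and}\qquad\big(\theta,\ \rho(U-\theta)\big).
\label{eq:ends}
\end{equation}
It is thus contained in $\Rin$ as soon as these two endpoints are.

\paragraph{Achievability}
We first show that
\begin{equation}
\Tc\Big((1-\mu)\ell,\ \frac{\Hsf}{\Hsf-1}\Big)\subseteq\Rin .
\label{eq:inner1}
\end{equation}
Mixing the first and third triples of~\eqref{eq:three} gives $((1-\mu)\ell,0)$. If
$\mu\le1/\Hsf$, mixing the first two gives $(\ell(1-\Hsf\mu),\ell\Hsf\mu)$. If
$\mu\ge1/\Hsf$, mixing the last two gives $(0,\frac{\Hsf}{\Hsf-1}(1-\mu)\ell)$. In
both cases we have the endpoints~\eqref{eq:ends}, so~\eqref{eq:inner1} holds.

If $n\le\Lsf_1$, then $\ell=n$, and~\eqref{eq:sum} with $s=1$ gives
$\Rout\subseteq\Tc((1-\mu)\ell,1)$. Together with~\eqref{eq:inner1}, this proves
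part~2.

Next we prove $\Tc(U^*,2)\subseteq\Rin$. If $g=\Hsf$ or $\Lambda(g)\ge n$, then
$\lambda(g)=\ell$ and~\eqref{eq:inner1} suffices. Otherwise $g=1/\mu<\Hsf$,
$\theta=0$ and $\lambda(g)=\Lambda(g)$. Let $t=\lfloor\Hsf\mu\rfloor\in[\Hsf-1]$.
The weights $v_h=\binom{\Hsf-h}{t}/\binom{\Hsf-1}{t}$ lie in $[0,1]$, and
\[
\sum_{h\in[\Hsf]}v_h=\binom{\Hsf}{t+1}\Big/\binom{\Hsf-1}{t}
=\frac{\Hsf}{t+1}<g .
\]
They are therefore admissible in the definition of $\Lambda(g)$, and~\eqref{eq:D}
gives
\[
D_t=\Big(1-\frac t\Hsf\Big)\sum_h v_h\Lsf'_h\le\Big(1-\frac t\Hsf\Big)\Lambda(g).
\]
Also $E_t\le2D_t$ by~\eqref{eq:ED}. Give weight $(1-\mu)/(1-t/\Hsf)$ to a triple of
index $t$ in Theorem~\ref{thm:ach}, and the remaining weight to $(1,0,0)$. The
memory is then $\mu$, and the two triples of index $t$ put $(U^*,0)$ and $(0,2U^*)$
in $\Rin$. This proves the first inclusion in~\eqref{eq:sandwich}.

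\paragraph{Converse}
Let $s$ be an integer with $1\le s\le g$. By~\eqref{eq:Lambda},
$\lambda(s)=\min\{\Lsf_{[s]},n\}$. Scaling a maximizer for $\Lambda(g)$ by $s/g$
shows that $\lambda(s)\ge\frac sg\lambda(g)$. Moreover,
\[
(1-s\mu)(g-1)-(1-\mu)(g-s)=(s-1)(1-g\mu)\ge0 .
\]
By~\eqref{eq:sum}, every $(x,y)\in\Rout$ therefore satisfies
\[
x+y\ \ge\ \lambda(s)(1-s\mu)\ \ge\ \frac{s(g-s)}{g(g-1)}\,U^* .
\]
For $s=1$ the coefficient is $1/g$. For $s=\lfloor(g+1)/2\rfloor$ we have
$|g-2s|\le1$, so
\[
4s(g-s)=g^2-(g-2s)^2\ge g^2-1\ge g(g-1),
\]
and the coefficient is at least $1/4$. Hence $x+y\ge U^*/\gamma$. With
\eqref{eq:down}, this is the second inclusion in~\eqref{eq:sandwich}.

Finally, $(x,y)\in\Tc(U^*/\gamma,1)$ implies $(\gamma x,2\gamma y)\in\Tc(U^*,2)$,
because $\gamma\ge1$. This proves part~3.

\end{document}
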